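\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Collinearity and the price of unobserved regressors\\ in post-model-selection prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bachoc, Leeb and P\"otscher (2019) constructed confidence intervals for post-model-selection predictors that use only the selected regressors of the new case. For an orthogonal design with $p$ columns, the constant governing their length is of order $\sqrt p$. We ask which design makes this constant smallest. With known variance the infimum is $\sqrt{2\log p}+o(1)$, and it is approached only by extremely collinear designs. Among designs with variance inflation factors at most $\nu$, where $\nu\to\infty$ and $\nu\le e^p$, the infimum is $\sqrt p\,(\log\nu)^{-1/4+o(1)}$. For bounded $\nu$, every design gives the order $\sqrt p$.

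\medskip
{\footnotesize \textsc{AMS Mathematics Subject Classification 2020:} 62F25, 62J05, 62K05.}
\end{abstract}

\section{Introduction and overview}

One reason for selecting variables in a regression is to avoid measuring the others in the future. Inference about the resulting predictor must then account for the selection step, and it must do so without the discarded variables. Building on the PoSI intervals of Berk et al.\ (2013), Bachoc, Leeb and P\"otscher (2019) gave a solution that is valid for every model selection procedure. They replace the usual $t$-quantile by a constant $K_1(x_0)$, which depends on the entire regressor vector $x_0$ of the new case. Maximizing over the components of $x_0$ that were not measured gives their constant $K_2$.

For regression coefficients, the influence of the design on the PoSI constant has a simple description at the lower end. Among all designs with $p$ linearly independent columns the orthogonal ones are best, and their constant is about $\sqrt{2\log p}$ (Berk et al., 2013, Propositions 5.4 and 5.5). For predictors, however, orthogonal designs give $K_2$ the order $\sqrt p$ of the Scheff\'e constant (Bachoc, Leeb and P\"otscher, 2019, Proposition 2.9). Taken together, these facts suggest that $\sqrt p$ is simply the price of not observing all of $x_0$. In this paper we ask whether that is so: \emph{how small can $K_2$ be, and for which designs?}

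We find that orthogonal designs are far from optimal. There are full-rank designs for which $K_1(x_0)\le\sqrt{2\log(2p/\alpha)}$ holds for all $x_0$ simultaneously, with all $2^p$ submodels admitted; here $1-\alpha$ is the confidence level and the variance is known. No design improves on this by more than $o(1)$ as $p\to\infty$. The designs in question have widely separated singular values and are otherwise in general position.

We then determine how much collinearity is needed. Let $\nu$ be a bound on the variance inflation factors of the design. Unless nearly all regressors are observed, $K_2$ is at least of order $\sqrt p/(\log\nu)^{1/4}$, up to a power of $\log\log\nu$. This holds for \emph{every} such design and every value of the observed regressors. For all $\nu\le e^p$ we construct designs showing that the exponent $1/4$ is correct. Thus collinearity can remove almost all of the factor $\sqrt p$, but only very slowly.

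We mention the most closely related work. Bachoc, Leeb and P\"otscher (2019, Section 2.4) bound $K_2$ from above by counting models, and from below for particular designs. Bachoc, Blanchard and Neuvial (2018) bound the PoSI constant for coefficients under a restricted isometry condition, and their bound improves as the design approaches orthogonality. Bachoc, Preinerstorfer and Steinberger (2020) and Kuchibhotla et al.\ (2020) extend selector-free inference beyond Gaussian regression. Abramovich and Grinshtein (2010) observed that collinearity can help with a different goal, namely reducing the risk of model selection estimators. We know of no earlier family of full-rank designs with $\sup_{x_0}K_1(x_0)=o(\sqrt p)$ for the universe of all submodels, nor of a lower bound of polynomial order for general designs. Our constructions use ideas from the list decoding of linear codes, and our lower bound uses a counting argument from Vapnik--Chervonenkis theory; see Remarks \ref{rem:codes} and \ref{rem:methods} for attributions.

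Section \ref{sec:best} fixes the notation and solves the unrestricted design problem. Section \ref{sec:limited} treats designs with a given bound on the variance inflation factors, and Section \ref{sec:concl} concludes. All proofs are in Appendices \ref{app:A}--\ref{app:C}.

\section{The best design}\label{sec:best}

\subsection{The framework}

Let $Y\sim N(\mu,\sigma^2I_n)$ and let $X$ be a fixed $n\times p$ matrix of rank $p$. An estimator $\hat\sigma^2\sim\sigma^2\chi^2_r/r$ is available that is independent of the projection of $Y$ on the column space of $X$. The value $r=\infty$ stands for $\hat\sigma=\sigma$. Every subset $M$ of $\{1,\dots,p\}$ is an admissible model, and $X[M]$ and $x[M]$ consist of the columns and components indexed by $M$. For $x\in\R^p$ put
\[
s_M(x)=X[M]\left(X[M]'X[M]\right)^{-1}x[M],\qquad \bar s_M(x)=s_M(x)/\|s_M(x)\|,
\]
with $s_\varnothing(x)=0$ and $0/0=0$. Note that $s_M(x)$ lies in the column space of $X[M]$ and satisfies
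\begin{equation}\label{eq:interp}
X[M]'s_M(x)=x[M].
\end{equation}

If $\hat M$ is the selected model, the least-squares predictor at $x_0$ is $s_{\hat M}(x_0)'Y$. The target of inference is $s_{\hat M}(x_0)'\mu$, and the intervals have the form
\begin{equation}\label{eq:CI}
s_{\hat M}(x_0)'Y\pm K\,\|s_{\hat M}(x_0)\|\,\hat\sigma .
\end{equation}
Let $Z\sim N(0,I_n)$, let $R$ be independent of $Z$ and distributed as $\hat\sigma/\sigma$, and write
\[
\omega(x)=\max_M|\bar s_M(x)'Z| .
\]
Fix $\alpha\in(0,1)$. The constant $K_1(x)$ is the $(1-\alpha)$-quantile of $\omega(x)/R$, and
\[
K_2(x_0[M],M)=\sup\{K_1(x):x[M]=x_0[M]\},\qquad K_*(X)=\sup_{x\in\R^p}K_1(x).
\]
Thus $K_*(X)$ is the smallest number $K$ for which (\ref{eq:CI}) has coverage at least $1-\alpha$ for all $x_0$, $\mu$, $\sigma$, and all selection procedures. (For minimality, take $\mu=0$ and let $\hat M$ maximize $|\bar s_M(x_0)'Y|$.) Restricting the maximum in $\omega$ to subsets of the complement $M^c$ shows that
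\begin{equation}\label{eq:sandwich}
K_*(X[M^c])\le K_2(x_0[M],M)\le K_*(X)
\end{equation}
for every $x_0$ and every $M\ne\{1,\dots,p\}$. It therefore suffices to study $K_*$. This quantity depends on $X$ only through $X'X$, and it is unchanged when columns are rescaled.

\subsection{The smallest possible constant}

Let $K_{orth}(p)$ be the $(1-\alpha)$-quantile of $\max_{i\le p}|Z_i|/R$, and define
\[
K^\circ(p)=\sqrt{r\left((2p/\alpha)^{2/r}-1\right)}\quad(r<\infty),\qquad
K^\circ(p)=\sqrt{2\log(2p/\alpha)}\quad(r=\infty).
\]
We call $D=\operatorname{diag}(d_1,\dots,d_p)$ \emph{$\varepsilon$-graded} if all $d_i$ are positive and $d_{i+1}\le\varepsilon d_i$ for $i<p$.

\begin{theo}\label{th:best}
(a) Every design satisfies $K_*(X)\ge K_{orth}(p)$.

(b) For Lebesgue-almost every $p\times p$ matrix $A$ there is an $\varepsilon=\varepsilon(A,\alpha,r)>0$ such that $K_*(X)\le K^\circ(p)$ whenever $X'X=A'D^2A$ with $D$ $\varepsilon$-graded.

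(c) If $r=\infty$, then
\[
\inf_XK_*(X)=\sqrt{2\log p}+o(1)\qquad\text{as }p\to\infty .
\]
For fixed $\gamma<1$ the same formula holds for $\inf_XK_2(x_0[M],M)$, uniformly in $x_0$ and in $M$ with $|M|\le\gamma p$.
\end{theo}

For example, if $p=100$, $\alpha=0.05$ and $r=\infty$, the bounds in (a) and (b) are about $3.47$ and $4.07$, while the Scheff\'e constant is $11.15$. Part (b) follows from a geometric fact: whatever $x$ is, the $2^p$ vectors $\bar s_M(x)$ collapse onto fewer than $2p$ lines and planes.

\begin{prop}\label{pr:planes}
Almost every $p\times p$ matrix $A$ has the following property. Consider designs $X_l=D_lA$, where $D_l$ is $\varepsilon_l$-graded and $\varepsilon_l\to0$, together with arbitrary vectors $x_l\in\R^p$. Suppose that for every $M$ the vector $\bar s_M(x_l)$, computed from $X_l$, converges. Then all the limits lie in the union of the $p$ coordinate axes and at most $p-1$ two-dimensional subspaces.
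\end{prop}

\begin{rem}\label{rem:codes}
\emph{(Relation to list decoding)} For a graded design, solving (\ref{eq:interp}) amounts to matching $x$ on $M$ by a combination of the first $|M|$ rows of $A$. The last coefficient usually dominates $s_M(x)$. It fails to do so only if $x$ is nearly matched on $M$ by fewer rows. One must therefore count the words of a linear code that nearly agree with $x$ in more positions than the dimension of the code. For a single generic code and exact agreement, this is the subject of Crapo (1985) and Athanasiadis (1999) and, in coding theory, of Shangguan and Tamo (2020) and Brakensiek, Gopi and Makam (2023). Proposition \ref{pr:planes} requires one count that covers a whole chain of nested codes and all levels of accuracy at once.
\end{rem}

\begin{rem}
\emph{(Length of the intervals)} Collinearity inflates the standard errors of coefficients, but it need not inflate those of predictors. The average of $\|s_M(x)\|^2$ over the rows $x'$ of $X$ equals $|M|/n$ for every design. In this average sense, the reduction of $K$ in (\ref{eq:CI}) is not offset by a larger standard error.
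\end{rem}

\section{Designs with limited collinearity}\label{sec:limited}

We measure collinearity by the largest (uncentered) variance inflation factor
\[
\nu(X)=\max_j\,(X'X)_{jj}\left((X'X)^{-1}\right)_{jj}.
\]
It equals $1$ for orthogonal designs, it does not increase when columns are deleted, and it is at most the condition number of $X'X$. Throughout this section $\nu\ge1$ is a given number, $r$ is arbitrary, and
\[
\Lambda=2+\log\nu .
\]

\subsection{A lower bound for every design}\label{sec:lower}

\begin{theo}\label{th:lower}
There is a constant $c_\alpha>0$, depending only on $\alpha$, such that every design with $\nu(X)\le\nu$ satisfies
\[
K_2(x_0[M],M)\ge c_\alpha\,\frac{\sqrt{p-|M|}}{\Lambda^{1/4}(\log\Lambda)^{5/2}}
\]
for all $x_0$ and $M$. In particular, $K_*(X)\ge c_\alpha\sqrt p\,\Lambda^{-1/4}(\log\Lambda)^{-5/2}$.
\end{theo}

The order $\sqrt p$ known for orthogonal designs thus extends to all designs with bounded variance inflation factors. These include designs far from orthogonality, such as equicorrelated ones with a fixed correlation in $(0,1)$. If $\nu(X)$ is polynomial in $p$ and $|M|\le p/2$, the Scheff\'e constant exceeds $K_2$ by a factor of at most $(\log p)^{1/4+o(1)}$. The same is then true of the more easily computed constants $K_3$ and $K_4$ of Bachoc, Leeb and P\"otscher (2019), which lie between the two. At the other extreme, $K_*(X)=O(\sqrt{\log p})$ forces $\log\nu(X)\ge p^{2-o(1)}$. The severe collinearity in Theorem \ref{th:best}(b) is therefore necessary.

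\subsection{Order of magnitude of the best constant}\label{sec:upper}

\begin{theo}\label{th:upper}
There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. For all $p$ and $\nu$ there is a design for which $X'X$ has condition number at most $\nu$ and
\[
K_*(X)\le C_\alpha\left(\frac{\sqrt p}{\Lambda^{1/4}}+\Lambda^{1/4}\sqrt{\log\Lambda}\right).
\]
\end{theo}

For $\nu\le e^p$ we have $\Lambda\le3p$, and the two theorems combine as follows.

\begin{cor}\label{cor:rate}
For $1\le\nu\le e^p$, and with positive constants depending only on $\alpha$,
\[
c_\alpha\,\frac{\sqrt p}{\Lambda^{1/4}(\log\Lambda)^{5/2}}\ \le\ \inf_{\nu(X)\le\nu}K_*(X)\ \le\ C_\alpha\,\frac{\sqrt{p\log\Lambda}}{\Lambda^{1/4}} .
\]
In particular, the infimum is $\sqrt p\,(\log\nu)^{-1/4+o(1)}$ as $\nu\to\infty$, uniformly in $p\ge\log\nu$. Both statements remain true if $\nu(X)$ is replaced by the condition number of $X'X$.
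\end{cor}

\begin{rem}
\emph{(The exponent)} The following heuristic, which is not used in the proofs, explains the value $1/4$. Let $X=DA$ with $d_i=e^{-\lambda i}$ and $\lambda\approx\Lambda/p$. For $s_M(x)$ to be spread over $m$ coordinates, the last $m$ interpolation coefficients must be unusually small, by factors $e^{-\lambda},\dots,e^{-\lambda m}$. For a given model this has probability about $e^{-\lambda m^2/2}$. Among $2^p$ models it occurs as long as $\lambda m^2\lesssim p$. This suggests $K_*^2\approx m\approx p/\sqrt\Lambda$.
\end{rem}

\begin{rem}\label{rem:methods}
\emph{(Methods)} The proof of Theorem \ref{th:lower} first finds, for many models separately, a scaling of $x$ under which all components have equal leverage. This is a ridge version of the weights of Lewis (1978). A counting argument of the kind used by Alon et al.\ (1997), Mendelson and Vershynin (2003) and Kerr and Li (2007) then yields one scaling that suits exponentially many models. Finally, $x$ is drawn from a tilted Gaussian distribution. The proof of Theorem \ref{th:upper} uses real-valued, approximate versions of the dimension bound of Zyablov and Pinsker (1981) and of the pruning argument of Kopparty et al.\ (2018).
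\end{rem}

\section{Conclusion}\label{sec:concl}

Orthogonal designs minimize the PoSI constant for coefficients. For predictors with unobserved regressors they are within a constant factor of the worst case. The best designs reduce the constant from order $\sqrt p$ to $\sqrt{2\log p}$, while designs with variance inflation factors at most $\nu$ gain no more than a factor $(\log\nu)^{1/4+o(1)}$. The optimal designs are too ill-conditioned to be of practical use. The message for applications is the lower bound, which shows that at moderate collinearity the costly computation of $K_2$ can hardly improve on the order of the Scheff\'e constant.

We have not optimized numerical constants, and two questions remain open. One is the correct power of $\log\Lambda$ in Corollary \ref{cor:rate}. The other is whether the exponent $1/4$ is still attained for $p<\log\nu<p^2$, where Theorem \ref{th:lower} applies but our construction gives no further improvement.

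\appendix

\section{Appendix: Proofs for Section \ref{sec:best}}\label{app:A}

Let $e_1,\dots,e_p$ be the standard basis of $\R^p$ and let $a_1',\dots,a_p'$ be the rows of $A$. Outside a null set of matrices, $a_1[M],\dots,a_{|M|}[M]$ are linearly independent for every $M\ne\varnothing$. There is then a unique linear functional $\ell_M$ on $\R^p$ that depends on $x$ only through $x[M]$ and satisfies
\[
\ell_M(a_i)=0\quad(i<|M|),\qquad \ell_M(a_{|M|})=1 .
\]
We call $A$ \emph{generic} if, in addition, the rank of every subfamily of $(\ell_M)_{M\neq\varnothing}$ is constant in a neighborhood of $A$. The coefficients of $\ell_M$ are rational functions of $A$, so each of these ranks is maximal outside the zero set of a nonzero polynomial. Hence almost every $A$ is generic.

\begin{lem}\label{lem:generic}
Let $A$ be generic, let $(\ell_M)_{M\in\mathcal T}$ be a minimal linearly dependent family, and put $k=\min_{M\in\mathcal T}|M|$. If $\ell_M(x)=0$ for all $M\in\mathcal T$, then $x$ agrees on $\bigcup_{M\in\mathcal T}M$ with a linear combination of $a_1,\dots,a_{k-1}$.
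\end{lem}

\noindent\textbf{Proof:} By minimality there is, up to a scalar, exactly one relation $\sum_{M\in\mathcal T}\gamma_M\ell_M=0$, and all $\gamma_M$ are nonzero. Since $\ell_M(x)=0$, we have $x[M]=(A'b_M)[M]$ for some $b_M\in\R^p$ with $b_{M,i}=0$ for $i\ge|M|$.

Replace $A$ by $A+tE$, keeping $x$ and the $b_M$ fixed, and denote derivatives at $t=0$ by a dot. As the rank is locally constant, the relation extends smoothly in $t$. Differentiating it and evaluating at $x$ gives $\sum_M\gamma_M\dot\ell_M(x)=0$. Moreover, the perturbed functional $\ell_M$ annihilates $(A+tE)'b_M$, and $\dot\ell_M$ depends only on the coordinates in $M$. Therefore
\[
\dot\ell_M(x)=\dot\ell_M(A'b_M)=-\ell_M(E'b_M).
\]
Taking $E=e_iy'$ we obtain $\sum_M\gamma_Mb_{M,i}\,\ell_M(y)=0$ for all $i$ and all $y\in\R^p$. By uniqueness of the relation, $b_{M,i}$ does not depend on $M$. So all $b_M$ are equal, and their common value vanishes in the coordinates $i\ge k$. $\blacksquare$

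\medskip
\noindent\textbf{Proof of Proposition \ref{pr:planes}:} Let $A$ be generic. We drop the index $l$ and write $s_M=s_M(x)$ and $u_M=\lim\bar s_M$. The constants in $O(\cdot)$ depend only on $A$.

We have $s_M=DA[M]\beta$ for some $\beta$. The first $|M|$ rows of $A[M]$ form an invertible matrix, so $\beta=O(\|s_M\|/d_{|M|})$. Hence $s_{M,i}=O(\varepsilon\|s_M\|)$ for $i>|M|$, and $u_M$ vanishes in these coordinates. Let $h_M$ be $u_M$ with coordinate $|M|$ set to zero. If $h_M=0$, then $u_M$ lies on a coordinate axis. Otherwise $u_M$ lies in the plane $\Pi_M=\operatorname{span}(h_M,e_{|M|})$.

Choose one model for each distinct plane. We show that the functionals $\ell_M$ of the chosen models are linearly independent. These models have $|M|\ge2$, so their functionals all annihilate $a_1$, and it will follow that there are at most $p-1$ planes.

Suppose instead that some subfamily $\mathcal T$ of the chosen models is minimally dependent, with relation $\sum\gamma_M\ell_M=0$, and let $k=\min_{M\in\mathcal T}|M|$. Evaluating the relation at $a_k$ gives $\sum_{|M|=k}\gamma_M=0$. Hence $\mathcal T$ contains at least two models of size $k$.

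Put $\tau=\max_{M\in\mathcal T}d_{|M|}\|s_M\|$. After passing to a subsequence, the maximum is attained at a fixed $M^*\in\mathcal T$. By (\ref{eq:interp}),
\begin{equation}\label{eq:expand}
x[M]=\sum_{i=1}^pd_is_{M,i}\,a_i[M]=\sum_{i<|M|}d_is_{M,i}\,a_i[M]+O(\tau)\qquad(M\in\mathcal T).
\end{equation}
In particular $\ell_M(x)=O(\tau)$ for $M\in\mathcal T$, so $x$ is within $O(\tau)$ of the common kernel of these functionals. By Lemma \ref{lem:generic} there is a single vector $b$, with $b_i=0$ for $i\ge k$, such that $x[M]=(A'b)[M]+O(\tau)$ for all $M\in\mathcal T$. Comparison with (\ref{eq:expand}) yields
\[
d_is_{M,i}=b_i+O(\tau)\qquad(M\in\mathcal T,\ i<|M|).
\]
Let $g_M$ be $s_M$ with the coordinates $i\ge|M|$ set to zero. Since $\tau/d_i\le\varepsilon\|s_{M^*}\|$ for $i<|M^*|$, we get
\[
g_M=D^{-1}b+O(\varepsilon\|s_{M^*}\|)\qquad(M\in\mathcal T,\ |M|\le|M^*|).
\]
This applies to $M^*$ and to each $M\in\mathcal T$ of size $k$. For such an $M$ we thus have $g_M/\|s_{M^*}\|\to h_{M^*}\ne0$, while $g_M/\|s_M\|\to h_M\ne0$. So $h_M$ is parallel to $h_{M^*}$, and $\Pi_M=\operatorname{span}(h_{M^*},e_k)$. Two chosen models therefore have the same plane, which is a contradiction. $\blacksquare$

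\medskip
\noindent\textbf{Proof of Theorem \ref{th:best}:} (a) Let $x=(t,t^2,\dots,t^p)'$ and $t\to\infty$. Then $\bar s_{\{1,\dots,k\}}(x)\to\bar s_{\{1,\dots,k\}}(e_k)$. The limit is a unit vector in the span of the first $k$ columns of $X$, and by (\ref{eq:interp}) it is orthogonal to the first $k-1$ columns. The $p$ limits are thus orthonormal, which gives $\liminf K_1(x)\ge K_{orth}(p)$.

(b) Let $A$ be generic. We may take $X=DA$. If the claim fails, there are $D_l$ and $x_l$ with $\varepsilon_l\to0$ and $\Pr(\omega(x_l)/R>K^\circ)>\alpha$. Along a subsequence all $\bar s_M(x_l)$ converge. For the orthogonal projection $P_V$ on a subspace $V$ of dimension at most two,
\[
\Pr(\|P_VZ\|/R\ge K^\circ)\le\E\exp\left(-(K^\circ R)^2/2\right)=\alpha/(2p).
\]
Proposition \ref{pr:planes} and the portmanteau theorem now give $\limsup\Pr(\omega(x_l)/R\ge K^\circ)\le(2p-1)\alpha/(2p)<\alpha$, a contradiction.

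(c) Both $K^\circ(p)$ and $K_{orth}(p')$ equal $\sqrt{2\log p}+o(1)$, uniformly for $(1-\gamma)p\le p'\le p$. Combine this with (a), (b) and (\ref{eq:sandwich}). $\blacksquare$

\section{Appendix: Proofs for Section \ref{sec:lower}}\label{app:B}

From here on, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\begin{lem}\label{lem:width}
For $x\ne0$, the ratio $K_1(x)/\E\omega(x)$ lies between two positive constants that depend only on $\alpha$.
\end{lem}

\noindent\textbf{Proof:} Put $w=\E\omega(x)$. The laws of $R$, $1\le r\le\infty$, form a tight family on $(0,\infty)$. It suffices to show the same for the laws of $\omega(x)/w$. Markov's inequality controls the upper tail. Since $\omega(x)$ is a $1$-Lipschitz function of $Z$, its variance is at most $1$. It also dominates the modulus of a standard normal variable. Hence $\Pr(\omega(x)\le tw)\le\min(4/w^2,tw)\le(4t^2)^{1/3}$ for $0<t\le1/2$. $\blacksquare$

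\medskip
Assume now that $\nu(X)\le\nu$ and that the columns of $X$ have unit length. For $j\in M$ let $y_j^M=s_M(e_j)$, so that $s_M(x)=\sum_{j\in M}x_jy_j^M$. The Gram matrix of these vectors is $H=(X[M]'X[M])^{-1}$, which we index by $M$. Write $H_S$ for its principal submatrix on $S\subseteq M$, with $\det H_\varnothing=1$. For $j\in M\setminus S$, the ratio $\det H_{S\cup\{j\}}/\det H_S$ is the squared distance of $y_j^M$ from the span of the $y_i^M$, $i\in S$. It follows that
\begin{equation}\label{eq:ratio}
1=1/(H^{-1})_{jj}\le\det H_{S\cup\{j\}}/\det H_S\le H_{jj}\le\nu .
\end{equation}

\begin{lem}\label{lem:weights}
Let $0<\rho\le1/4$. There is a family $\mathcal F$ of at least $\frac12(5/3)^p$ models with the following property. Each $M\in\mathcal F$ carries weights $w_j^M\in\frac{\rho}{1-\rho}[1/\nu,1]$, $j\in M$, such that $\Sigma_M=\sum_{j\in M}w_j^My_j^M(y_j^M)'$ satisfies
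\begin{gather}
w_j^M\,(y_j^M)'(I+\Sigma_M)^{-1}y_j^M=\rho\qquad(j\in M),\label{eq:lev}\\
\log\det(I+\Sigma_M)\le(20\rho^2\Lambda+4\rho)\,p .\label{eq:det}
\end{gather}
\end{lem}

\noindent\textbf{Proof:} Fix $M$ and let $k=|M|$. For $\theta\in\R^M$ put
\[
\psi(\theta)=\log\det\Big(I+\sum_{j\in M}e^{\theta_j}y_j^M(y_j^M)'\Big)=\log\sum_{S\subseteq M}e^{\sum_{j\in S}\theta_j}\det H_S .
\]
By (\ref{eq:ratio}), $\psi(\theta)\ge\sum_j\max(\theta_j,0)$. Hence $\psi(\theta)-\rho\sum_j\theta_j$ has a minimizer $\theta$, and we set $w_j^M=e^{\theta_j}$. The first-order conditions are (\ref{eq:lev}). They also say that the sets $S$ containing $j$ contribute the fraction $\rho$ of the last sum. By (\ref{eq:ratio}) this implies $w_j^M\le\rho/(1-\rho)\le\nu w_j^M$.

Now let $S$ contain each element of $M$ independently with probability $2\rho$. Comparing $\theta$ with the point $(\log(\rho/H_{jj}))_{j\in M}$ and using $\log\det(I+\Sigma)\le\tr\Sigma$ gives the first of the following inequalities. Jensen's inequality gives the second:
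\begin{align*}
\psi(\theta)-\rho\sum_j\theta_j&\le\rho k-\rho k\log\rho+\rho\sum_j\log H_{jj},\\
\psi(\theta)-2\rho\sum_j\theta_j&\ge\E_S\log\det H_S-2\rho k\log(2\rho).
\end{align*}
Subtracting the second from twice the first yields $\psi(\theta)\le\Delta(M)+4\rho p$, where
\[
\Delta(M)=2\rho\sum_{j\in M}\log H_{jj}-\E_S\log\det H_S .
\]
By Hadamard's inequality, $\Delta(M)\ge0$. It remains to show that $\Delta(M)\le20\rho^2\Lambda p$ for enough models.

Let $f(M)=\log\det(X[M]'X[M])\le0$, with $f(\varnothing)=0$. Jacobi's identity gives $\log\det H_S=f(M\setminus S)-f(M)$. Let $\E_t$ refer to a random model containing each index independently with probability $t$, and put $F(t)=\E_tf(M)$. Then
\[
F'(t)=\sum_{j=1}^p\E_t\left[f(M\cup\{j\})-f(M\setminus\{j\})\right]\in[-\Lambda p,0]
\]
and
\[
\E_t\Delta=F(t)-F((1-2\rho)t)-2\rho tF'(t)=t\int_0^{2\rho}\left[F'((1-v)t)-F'(t)\right]dv .
\]
Since $F(0)=0$ and $F\le0$, we obtain
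\[
\int_0^1\frac{\E_t\Delta}{t}\,dt=\int_0^{2\rho}\left[\frac{F(1-v)}{1-v}-F(1)\right]dv\le\int_0^{2\rho}\Lambda pv\,dv=2\rho^2\Lambda p .
\]
So $\E_t\Delta\le10\rho^2\Lambda p$ for some $t\in[2/5,3/5]$. For this $t$, the models with $\Delta(M)\le20\rho^2\Lambda p$ have total probability at least $1/2$, and each has probability at most $(3/5)^p$. $\blacksquare$

\medskip
The weights just found depend on $M$. The next lemma removes this dependence on a large set of coordinates. Suppose that each member $M$ of a nonempty family $\mathcal F$ of subsets of $\{1,\dots,p\}$ carries a labelling $v^M$ of its elements, with labels from a fixed set of size $Q$. Let $v$ be a labelling of a set $J$. We say that $(J,v)$ is \emph{shattered} if for every $T\subseteq J$ there is an $M_T\in\mathcal F$ with $M_T\cap J=T$ and $v^{M_T}=v$ on $T$.

\begin{lem}\label{lem:shatter}
The number of shattered pairs is at least $(2^{-p/2}|\mathcal F|)^\zeta$, where $\zeta=1/\log_2(4Q)$.
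\end{lem}

\noindent\textbf{Proof:} We use induction on $p$. For $p=0$ the empty pair is shattered. For $p\ge1$, split $\mathcal F$ into the sets that omit $p$ and those that contain it. Regard the two parts $\mathcal F_0$ and $\mathcal F_+$ as families on $\{1,\dots,p-1\}$. If one of them has at least $2^{-1/2}|\mathcal F|$ members, the induction hypothesis for that part gives the claim.

Otherwise both parts have at least $|\mathcal F|/4$ members. Some subfamily $\mathcal F_1\subseteq\mathcal F_+$ with at least $|\mathcal F|/(4Q)$ members gives the same label to $p$. A pair shattered by $\mathcal F_0$ or $\mathcal F_1$ is shattered by $\mathcal F$. A pair shattered by both yields a further shattered pair, obtained by adding $p$ with that label. The count for $\mathcal F$ is therefore at least the sum of the counts for $\mathcal F_0$ and $\mathcal F_1$. This sum is at least $2(4Q)^{-\zeta}(2^{-p/2}|\mathcal F|)^\zeta$, and $2(4Q)^{-\zeta}=1$. $\blacksquare$

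\medskip
\noindent\textbf{Proof of Theorem \ref{th:lower}:} By (\ref{eq:sandwich}) and Lemma \ref{lem:width} it suffices to find an $x$ with $\E\omega(x)\ge c\sqrt p\,\Lambda^{-1/4}(\log\Lambda)^{-5/2}$. Since $\E\omega(x)\ge\sqrt{2/\pi}$ for every $x\ne0$, we may assume $p\ge10$. Let $c_0$ be a small absolute constant, and put
\[
\eta=c_0/(\log\Lambda)^2\le1,\qquad\rho=\min\left\{\eta/64,\ \sqrt{\eta/(320\Lambda)}\right\}.
\]
Then $\rho\ge c/(\sqrt\Lambda\log\Lambda)$, so it is enough to prove $\sup_x\E\omega(x)\ge c\eta\sqrt{\rho p}$.

\emph{Step 1: common weights.} Take $\mathcal F$ from Lemma \ref{lem:weights}. Label $j\in M$ by $w_j^M$ rounded down to a number of the form $e^{-i}\rho/(1-\rho)$ with integer $i$. This uses $Q\le\Lambda$ labels. As $2^{-p/2}|\mathcal F|\ge\frac12e^{p/7}\ge e^{p/14}$, Lemma \ref{lem:shatter} provides at least $e^{\zeta p/14}$ shattered pairs. Let $(J,v)$ be one with $J$ of maximal size. The number of labelled sets of size at most $|J|$ is at most $(epQ/|J|)^{|J|}$, and hence
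\[
\frac{|J|}{p}\log\frac{e\Lambda p}{|J|}\ge\frac{1}{14\log_2(4\Lambda)} .
\]
If $c_0$ is small enough, this implies $|J|\ge\eta p$. By the choice of $\rho$, the right-hand side of (\ref{eq:det}) is then at most $|J|/8$.

For $\xi\in\R^J$ define $x$ by $x_j=\sqrt{v_j}\,\xi_j$ for $j\in J$ and $x_j=0$ otherwise. For $T\subseteq J$ we have
\[
s_{M_T}(x)=\sum_{j\in T}\sqrt{v_j}\,\xi_j\,y_j^{M_T}=:B_T\xi .
\]
Here $w_j^{M_T}/e\le v_j\le w_j^{M_T}$ for $j\in T$. In particular $B_TB_T'\preceq\Sigma_{M_T}$ in the Loewner order.

\emph{Step 2: a tilted distribution.} By the Varshamov--Gilbert bound there is a family $\mathcal T$ of at least $e^{|J|/8}$ subsets of $J$ whose pairwise symmetric differences have at least $|J|/4$ elements. Let $\xi$ be standard normal, and put $W_T=\exp(-\|B_T\xi\|^2/2)$ and $W=\sum_{T\in\mathcal T}W_T$. Then $\E W_T=\det(I+B_TB_T')^{-1/2}\ge e^{-|J|/16}$, so $\E W\ge e^{|J|/16}$.

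Let $\mathbb Q$ be the law of $(\xi,T,\tilde T)$ on $\R^J\times\mathcal T^2$ with density $W_TW_{\tilde T}/\E W^2$ with respect to the product of standard Gaussian measure and counting measure. Under $\mathbb Q$ and given $\xi$, the sets $T$ and $\tilde T$ are independent with common law $\pi_\xi(T)=W_T/W$. Since $W_T\le1$,
\begin{equation}\label{eq:diag}
\mathbb Q(T=\tilde T)\le\E W/\E W^2\le1/\E W\le e^{-|J|/16}.
\end{equation}
Given $(T,\tilde T)$, the vector $\xi$ is centered Gaussian with covariance $(I+B_T'B_T+B_{\tilde T}'B_{\tilde T})^{-1}\preceq(I+B_T'B_T)^{-1}$. The map $\Sigma\mapsto\tr\Sigma(I+\Sigma)^{-1}$ is monotone, so (\ref{eq:lev}) gives
\begin{equation}\label{eq:norm}
\E_{\mathbb Q}\|B_T\xi\|^2\le\max_T\,\tr\Sigma_{M_T}(I+\Sigma_{M_T})^{-1}\le\rho p .
\end{equation}

\emph{Step 3: separation.} Put $m=\rho|J|/24$ and fix $T\ne\tilde T$. By symmetry we may assume that $S=T\setminus\tilde T$ has at least $|J|/8$ elements. Condition in addition on the $\xi_j$, $j\notin S$. Then $B_{\tilde T}\xi$ is fixed, and $g=B_T\xi-B_{\tilde T}\xi$ is Gaussian with covariance
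\[
\Omega=\Sigma(I+\Sigma)^{-1},\qquad\text{where }\Sigma=\sum_{j\in S}v_jy_j^{M_T}(y_j^{M_T})'\preceq\Sigma_{M_T}.
\]
We have $0\preceq\Omega\preceq I$ and, by (\ref{eq:lev}),
\[
\tr\Omega\ge\sum_{j\in S}v_j(y_j^{M_T})'(I+\Sigma_{M_T})^{-1}y_j^{M_T}\ge\rho|S|/e\ge m .
\]
Whatever the mean of $g$, the conditional expectation of $\exp(-\|g\|^2/2)$ is at most $\det(I+\Omega)^{-1/2}\le2^{-m/2}$. The event $\|g\|^2\le m/3$ thus has conditional probability at most $e^{m/6}2^{-m/2}\le e^{-m/6}$. Together with (\ref{eq:diag}) this gives
\begin{equation}\label{eq:coll}
\mathbb Q\left(\|B_T\xi-B_{\tilde T}\xi\|^2\le m/3\right)\le2e^{-m/6}.
\end{equation}

\emph{Step 4: conclusion.} By Markov's inequality there is a $\xi$ for which (\ref{eq:norm}) and (\ref{eq:coll}) hold conditionally on $\xi$, with the right-hand sides multiplied by $3$. Fix this $\xi$ and the corresponding $x$. Let $\mathcal A$ be the set of vectors $B_T\xi$, $T\in\mathcal T$, of squared length at most $6\rho p$. Under $\pi_\xi$ it has probability at least $1/2$.

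Take a maximal $\sqrt{m/12}$-separated subset of $\mathcal A$, with $L$ points say. It induces a partition of $\mathcal A$ into $L$ cells of diameter at most $\sqrt{m/3}$. Two independent draws fall into a common cell with probability at least $1/(4L)$, and so $L\ge e^{m/6}/24$. If $m\ge40$, then $\log L\ge m/12$. Sudakov's inequality states that $\E\max_ss'Z\ge c\delta\sqrt{\log L}$ for any $L$ points with mutual distances at least $\delta$. Therefore
\[
\sqrt{6\rho p}\;\E\omega(x)\ge\E\max_{s\in\mathcal A}s'Z\ge cm\ge c\eta\rho p,
\]
as required. If $m<40$, then $\eta\sqrt{\rho p}\le\sqrt{24m}$ is bounded, and any $x\ne0$ will do. $\blacksquare$

\section{Appendix: Proofs for Section \ref{sec:upper}}\label{app:C}

The design will be block diagonal, and we first construct one block. Let $C_0\ge6$ be an absolute constant, to be fixed below, and let $b$ be a sufficiently large integer. Put
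\[
m=b\lceil\log b\rceil,\qquad q=bm,\qquad\lambda=C_0b/m,\qquad d_i=e^{-\lambda i}\quad(i\in\mathbb Z).
\]
For a $q\times q$ matrix $A$ let $A_k$ consist of its first $k$ rows. For integers $k\ge1$ and $u\ge m$ with $k+u\le q$, write $\Gamma=e^{\lambda u}$ and $L=\lceil20q/u\rceil$. Then
\begin{equation}\label{eq:par}
\Gamma\ge e^{C_0b},\qquad\Gamma^u\ge e^{C_0q},\qquad L\le21q/u\le21b .
\end{equation}
For $x\in\R^q$ define the list
\[
\mathcal L_{k,u}(x)=\left\{z\in\R^k:\|z\|\le\Gamma^3,\ \|(A_k'z-x)[M]\|\le1\text{ for some }M\text{ with }|M|=k+u\right\}.
\]
We call such an $M$ a witness for $z$.

\begin{lem}\label{lem:random}
If $C_0$ and then $b$ are large enough, there is a matrix $A$ with the following properties.

(i) $\|A\|\le3$ and $\|A^{-1}\|\le q^2$.

(ii) If $1\le k\le q$, $M\ne\varnothing$ and $|k-|M||\ge m$, then the smallest singular value of $A_k[M]$ is at least $e^{-2b}$.

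(iii) Every list $\mathcal L_{k,u}(x)$ lies within distance $\Gamma^{1/2}+1$ of a linear subspace of dimension less than $L$.
\end{lem}

\noindent\textbf{Proof:} Let $A$ have independent $N(0,1/q)$ entries. By the standard bounds on the extreme singular values of a Gaussian matrix, (i) holds with probability tending to one as $b\to\infty$.

For (ii) we use Proposition 10.4 of Halko, Martinsson and Tropp (2011): if $G$ is an $a\times(a+v)$ standard Gaussian matrix with $v\ge4$, its pseudoinverse satisfies
\[
\Pr\left(\|G^\dagger\|\ge te\sqrt{a+v}/(v+1)\right)\le t^{-(v+1)}\qquad(t\ge1).
\]
Take $t=e^b$. Since $qe^b\le e^{2b}$, property (ii) fails with probability at most $q2^qe^{-q}$.

Suppose that (i) holds but (iii) fails for some $k$, $u$ and $x$. An index $j$ with $|x_j|>4\Gamma^3$ belongs to no witness, so we may set such components to zero. Round $x$ to the lattice $q^{-1/2}\mathbb Z^q$. This leaves at most $\Gamma^{4q}$ possibilities for $x$. Also round each element of the list to the nearest point of a fixed maximal $1$-separated subset of $\R^k$, which we call the net. We can now choose, one after another, net points $z_1,\dots,z_L$ of norm at most $\Gamma^3+1$ and sets $M_1,\dots,M_L$ of size $k+u$ such that
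\begin{equation}\label{eq:agree}
\|(A_k'z_l-x)[M_l]\|\le5
\end{equation}
and such that the distance $h_l$ of $z_l$ from the span of $z_1,\dots,z_{l-1}$ exceeds $\Gamma^{1/2}$.

We bound the expected number of such configurations. For fixed $x$, $z_l$ and $M_l$, and conditionally on $A_k'z_1,\dots,A_k'z_{l-1}$, the vector $A_k'z_l$ is Gaussian with covariance $h_l^2I_q/q$. The unit ball of $\R^a$ has volume at most $(2\pi e/a)^{a/2}$. Hence (\ref{eq:agree}) has conditional probability at most
\[
\left(\frac{25eq}{k+u}\right)^{(k+u)/2}h_l^{-(k+u)}\le C^qh_l^{-(k+u)} .
\]
Given $z_1,\dots,z_{l-1}$ and $h\ge1$, there are at most $C^q\Gamma^{3L}h^k$ choices of $z_l$ with $h\le h_l<2h$. Indeed, the open balls of radius $1/2$ around these points are disjoint. They lie in the product of an $(l-1)$-dimensional ball of radius $2\Gamma^3$ and a $(k-l+1)$-dimensional ball of radius $3h$, and the product of the two corresponding unit balls is contained in a ball of radius $\sqrt2$.

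Sum over $M_l$ and over $h=2^i\Gamma^{1/2}$, $i\ge0$. Each $l$ then contributes a factor of at most $C^q\Gamma^{3L-u/2}$, where $C$ does not depend on $C_0$. Choose $C_0\ge8\log C$, and let $b$ be so large that $63b\le m/8$. By (\ref{eq:par}) the factor is then at most $\Gamma^{-u/4}$. The expected number of configurations is thus at most $\Gamma^{4q-Lu/4}\le\Gamma^{-q}$. The sum of these bounds over $k$ and $u$ tends to zero. $\blacksquare$

\medskip
From now on $A$ is the matrix of Lemma \ref{lem:random}.

\begin{lem}\label{lem:split}
For large $b$, every list $\mathcal L_{k,u}(x)$ can be partitioned into at most $(q+1)^L$ sets of diameter at most $\Gamma/3$.
\end{lem}

\noindent\textbf{Proof:} Let $V$ be the subspace in (iii), and let $z$ be an element of the list with witness $M$. By (ii), the functionals $v\mapsto(A_k'v)_j$, $j\in M$, span the dual of $V$. Choose $J\subseteq M$ with $|J|=\dim V$ so that the determinant of the functionals indexed by $J$ has maximal modulus. By Cramer's rule, each of the other functionals is a combination of these with coefficients in $[-1,1]$. With (ii) this gives
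\[
\|v\|\le e^{2b}\|(A_k'v)[M]\|\le qe^{2b}\|(A_k'v)[J]\|\qquad(v\in V).
\]
Partition the list according to $J$. If $z$ and $\tilde z$ are in the same class, then $\|(A_k'(z-\tilde z))[J]\|\le2$. Moreover $z-\tilde z=v+v^\perp$ with $v\in V$ and $\|v^\perp\|\le4\Gamma^{1/2}$. Hence $\|(A_k'v)[J]\|\le14\Gamma^{1/2}$ and $\|z-\tilde z\|\le18qe^{2b}\Gamma^{1/2}$. Since $\Gamma^{1/2}\ge e^{3b}$, this is at most $\Gamma/3$ for large $b$. $\blacksquare$

\begin{lem}\label{lem:block}
Let $X=DA$ with $D=\operatorname{diag}(d_1,\dots,d_q)$. For large $b$, the condition number of $X'X$ is at most $e^{3C_0b^2}$, and $\sup_x\E\omega(x)^2\le Cm$.
\end{lem}

\noindent\textbf{Proof:} The condition number is at most $(3q^2e^{\lambda q})^2$, and $\lambda q=C_0b^2$. This proves the first claim. For the second, fix $x$ and a model size $t\ge1$, and let
\[
\mathcal S=\{s_M(x):|M|=t,\ \|s_M(x)\|\le1\}.
\]
We write $z_{\le k}$ for the first $k$ coordinates of a vector $z$ and $z_{>k}$ for the others. Each $z=Ds_M(x)$ in $D\mathcal S$ satisfies $(A'z)[M]=x[M]$ by (\ref{eq:interp}), and $\|z_{>k}\|\le d_k$ for every $k$.

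Let $m\le u<t/2$. We claim that a subset of $D\mathcal S$ of diameter at most $3d_{t-4u}$ can be split into at most $(q+1)^L$ parts of diameter at most $3d_{t-2u}$. Put $k=t-u$, so that these two bounds are $3d_k\Gamma^3$ and $3d_k\Gamma$. Fix a point $z^0$ of the subset. Every point $z$ of the subset satisfies $\|(A_k'z_{\le k}-x)[M]\|\le3d_k$ for its model $M$, and therefore
\[
\frac{(z-z^0)_{\le k}}{3d_k}\in\mathcal L_{k,u}\left(\frac{x-A_k'z^0_{\le k}}{3d_k}\right).
\]
Lemma \ref{lem:split} yields parts of diameter at most $d_k\Gamma+2d_k\le3d_k\Gamma$, as claimed.

Apply the claim successively to the values $u=2^im<t/2$, $i\ge0$, in decreasing order. The process can start because $D\mathcal S$ has diameter at most $2$ and the largest such $u$ satisfies $4u\ge t$. It ends with at most $(q+1)^{42b}\le e^{Cm}$ parts of diameter at most $3d_{t-2m}$. (If $t\le2m$, a single part suffices.) For $s,\tilde s\in\mathcal S$ whose images lie in the same part we get
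\[
\|(s-\tilde s)_{\le t-3m}\|\le3d_{t-2m}/d_{t-3m}=3e^{-C_0b}.
\]
Next suppose $t+2m<q$, and write $s\in\mathcal S$ as $DA[M]\beta$. Then $\|A_{t+m}[M]\beta\|\le1/d_{t+m}$. Property (ii) gives $\|\beta\|\le e^{2b}/d_{t+m}$, and so
\[
\|s_{>t+2m}\|\le3d_{t+2m}\|\beta\|\le3e^{(2-C_0)b}.
\]
For each part, form the subspace spanned by one representative $s$ with its coordinates $i>t-3m$ set to zero, and by the $e_i$ with $t-3m<i\le t+2m$. For large $b$, every element of $\mathcal S$ is within $1/q$ of one of these subspaces.

It remains to remove the restriction on the norm. The value $\|s_M(x)\|$ lies between $\|x[M]\|/\|X\|$ and $\|x[M]\|\,\|X^{-1}\|$, and $\|x[M]\|$ is within a factor $\sqrt q$ of some $|x_j|$. Hence the nonzero norms $\|s_M(x)\|$ meet at most $Cqb^2$ of the intervals $(2^{i-1},2^i]$. Apply the preceding argument to each of the corresponding vectors $2^{-i}x$ and to each $t$. It follows that every $\bar s_M(x)$ is within $2/q$ of one of at most $e^{Cm}$ subspaces $V$ of dimension at most $5m+1$. Thus $\omega(x)\le\max_V\|P_VZ\|+2\|Z\|/q$. Finally, Jensen's inequality gives
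\[
\E\max_V\|P_VZ\|^2\le4\log\sum_V\E e^{\|P_VZ\|^2/4}=4\log\sum_V2^{(\dim V)/2}\le Cm .\qquad\blacksquare
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{th:upper}:} Let $b=\lfloor\sqrt{(\log\nu)/(3C_0)}\rfloor$. If $b$ is too small for Lemma \ref{lem:block}, then $\Lambda\le C$. In that case $X=I_p$ will do, because $\omega(x)\le\|Z\|$.

Otherwise form a block diagonal matrix from $\lceil p/q\rceil$ copies of the design in Lemma \ref{lem:block}, and delete columns until $p$ remain. The Gram matrix has condition number at most $e^{3C_0b^2}\le\nu$. The vector $s_M(x)$ is the concatenation of the corresponding vectors of the blocks. By the Cauchy--Schwarz inequality, $\omega(x)^2$ is at most the sum of its counterparts for the blocks. Hence, for every $x$,
\[
\E\omega(x)^2\le C\lceil p/q\rceil m\le C(p/b+m)\le C\left(p/\sqrt\Lambda+\sqrt\Lambda\log\Lambda\right).
\]
Lemma \ref{lem:width} completes the proof. $\blacksquare$

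\section*{References}
\begin{description}\small
\item Abramovich, F. and Grinshtein, V. (2010). MAP model selection in Gaussian regression. \emph{Electron. J. Stat.} \textbf{4}, 932--949.
\item Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} \textbf{44}, 615--631.
\item Athanasiadis, C. A. (1999). The largest intersection lattice of a discriminantal arrangement. \emph{Beitr\"age Algebra Geom.} \textbf{40}, 283--289.
\item Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. \emph{Electron. J. Stat.} \textbf{12}, 3736--3757.
\item Bachoc, F., Leeb, H. and P\"otscher, B. M. (2019). Valid confidence intervals for post-model-selection predictors. \emph{Ann. Statist.} \textbf{47}, 1475--1504. Numbering refers to the December 2016 version of arXiv:1412.4605.
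\item Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. \emph{Ann. Statist.} \textbf{48}, 440--463.
\item Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} \textbf{41}, 802--837.
\item Brakensiek, J., Gopi, S. and Makam, V. (2023). Generic Reed--Solomon codes achieve list-decoding capacity. \emph{Proceedings of STOC 2023}.
\item Crapo, H. (1985). The combinatorial theory of structures. In \emph{Matroid Theory}, Colloq. Math. Soc. J\'anos Bolyai \textbf{40}, North-Holland.
\item Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} \textbf{53}, 217--288.
\item Kerr, D. and Li, H. (2007). Independence in topological and $C^*$-dynamics. \emph{Math. Ann.} \textbf{338}, 869--926.
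\item Kopparty, S., Ron-Zewi, N., Saraf, S. and Wootters, M. (2018). Improved decoding of folded Reed--Solomon and multiplicity codes. \emph{Proceedings of FOCS 2018}.
\item Kuchibhotla, A. K., Brown, L. D., Buja, A., Cai, J., George, E. I. and Zhao, L. H. (2020). Valid post-selection inference in model-free linear regression. \emph{Ann. Statist.} \textbf{48}, 2953--2981.
\item Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} \textbf{63}, 207--212.
\item Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Invent. Math.} \textbf{152}, 37--55.
\item Shangguan, C. and Tamo, I. (2020). Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius. \emph{Proceedings of STOC 2020}.
\item Zyablov, V. V. and Pinsker, M. S. (1981). List concatenated decoding. \emph{Problemy Peredachi Informatsii} \textbf{17}(4), 29--33.
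\end{description}

\end{document}
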